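\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Static Wirings That Emulate Optical Reconfiguration\\
with a Port Count Independent of Cluster Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fast optical circuit switch can give every phase of a training job its own wiring. A fabric
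that is wired once has to serve all phases with the same circuits. The standard ways of doing so
lose either a factor equal to the number of phases or, for a fixed number of ports, a factor
logarithmic in the number $N$ of pods. We show that both losses can be avoided, in the fluid
model in which pods forward traffic and may divide a fixed bandwidth among more ports.

Any $S$ wirings with $r_0$ ports per pod are emulated by one static wiring with $r_0S(S+1)!$
ports, on paths of at most three hops, with slowdown $3S/(S+2)$. In the worst case this constant
is exact: no port count independent of $N$ improves it, and asymptotically neither do $o(N)$
ports. Suppose next that only the communication graph is known and that it has maximum degree
$\Delta$. Then one static wiring with $\Delta^{O(\Delta/\eps^2)}$ ports serves all traffic on
that graph within a factor $3+\eps$ of a non-blocking fabric, provided routing may adapt to the
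traffic. Both guarantees carry over to the iteration time of every training DAG, contention
included.

Ports can be traded for slowdown. For large $\Delta$, a budget of $r\ge\exp(\log^3\Delta)$ ports
gives slowdown $O(1+\log\Delta/\log\log r)$. We prove a matching lower bound for wirings whose
circuits join pods at distance at most $r$ in the communication graph. The constructions are
locally decodable codes over free groups, and the lower bound comes from an analysis of
cancellation in products of words.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Phase-Dependent Traffic in AI Clusters}

A training iteration passes through pipeline, data-parallel and expert-parallel phases. In each
phase a pod wants its whole bandwidth towards a few partners, and the partners change from phase
to phase. Optical fabrics respond in two ways. Some choose one wiring for the whole job
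\cite{topoopt,thurmer}. Others rewire within an iteration \cite{opus,acos} or within a single
collective \cite{zhou}, which calls for fast switches and a tightly coupled control plane.

\subsection{Static Wirings and Their Known Guarantees}

Suppose the phases are $S$ perfect matchings of $N$ pods. Giving each matching a share $1/S$ of
the bandwidth slows it down by a factor $S$. Valiant load balancing \cite{valiant} on a full mesh
loses only a factor $2$, but needs $N-1$ ports per pod. On networks of degree $r$ it loses a
factor of order $\log N/\log r$. Oblivious reconfigurable designs likewise need polynomially many
neighbours per pod to reach constant throughput \cite{orn,vlb}.

Demand-aware designs have guarantees for a \emph{single} traffic matrix, either a sparse one
\cite{ams} or an arbitrary one at degree $2N-1$ \cite{bas}. Wirings for several matrices have
been computed by optimisation \cite{couder}. We know of no earlier guarantee for $S$ arbitrary
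phases and fixed degree that is both independent of $N$ and of smaller order than $S$.

\subsection{The Value of Reconfiguration: An Open Problem}

Yoshizawa \cite{source} studies which wiring to deploy for all phases of a training DAG, and when
to change it, against a dynamic optimum that switches for free. That theory assumes single-hop
routing and no contention, and it names the removal of these assumptions as the next step. Once
pods may forward traffic, a more basic question comes first. \emph{How much can free and
instantaneous reconfiguration gain over the best static wiring, and must that gain grow with the
cluster or with the number of phases?}

\subsection{Contributions and Their Relation to Known Results}

We place circuits along \emph{compositions} of the phases, so that one circuit is useful in all
of them. Under the fluid assumptions of Section~\ref{sec:model} we prove three main results,
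which Table~\ref{tab:summary} compares with the standard constructions.

\begin{enumerate}[label=(\Roman*)]
\item \textbf{The exact value of reconfiguration (Section~\ref{sec:exact}).} With enough ports,
but a number independent of $N$, the worst-case slowdown of a static wiring against $S$
configurations is exactly $3S/(S+2)$ (Theorem~\ref{thm:exact}). The lower bound holds for all
wirings of bounded degree, and up to $\eps$ for degree a small multiple of $N$
(Theorem~\ref{thm:plateau}).
\item \textbf{One wiring for all traffic on a sparse graph (Section~\ref{sec:hose}).} For every
communication graph of maximum degree $\Delta$, a static wiring whose port count depends only on
$\Delta$ and $\eps$ is within $3+\eps$ of a non-blocking fabric. Slowdown $O(\log\Delta)$ needs
only $\Delta^{O(\log\Delta)}$ ports (Theorem~\ref{thm:hose}). Volumes may vary arbitrarily in
time.
\item \textbf{A matching bound for circuits of bounded reach (Section~\ref{sec:ports}).} Among
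wirings with at most $r$ ports whose circuits span distance at most $r$ in the communication
graph, the optimal worst-case slowdown is $\Theta(1+\log\Delta/\log\log r)$, for large $\Delta$
and $r\ge\exp(\log^3\Delta)$ (Corollary~\ref{cor:tradeoff}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Static emulation of $S$ arbitrary perfect matchings of $N$ pods.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Wiring & Ports per pod & Slowdown\\
\midrule
Direct circuits & $S$ & $S$\\
Load balancing, sparse network & $r$ & $O(\log N/\log r)$\\
Load balancing, full mesh & $N-1$ & $2$\\
\midrule
Theorem~\ref{thm:exact} & $S(S+1)!$ & $3S/(S+2)$\\
Theorem~\ref{thm:hose}(ii), $t\le\log_2S$ & $S^{O(tS^{1/t})}$ & $8t+4$\\
Proposition~\ref{prop:poly} & $S^{O(t)}$ & $O(tS^{1/t})$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work in network design is by Kilian, Kipnis and Leiserson \cite{kkl}. They
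save pins on bused architectures by writing prescribed permutations as quotients of two members
of a small set. Their objective is pin count for one-step transfers, whereas ours is throughput
at fixed total bandwidth. The traffic class in (II) is a case of the capped hose model
\cite{capped}. Section~\ref{sec:background} credits the ideas that we take from coding theory and
derandomisation.

\section{Background}
\label{sec:background}

\subsection{Words, Codes, and Generators}

Let $F_S$ be the free group on $g_1,\dots,g_S$. Any $S$ permutations of the pods define a right
action of $F_S$, and a word $w$ defines a layer of circuits $\{x,xw\}$. If $w=ug_sv$, then
\begin{equation}
  g_s=u^{-1}\,w\,v^{-1},
  \label{eq:decode}
\end{equation}
so the layers of $u$, $w$ and $v$ together carry the permutation $g_s$ in three hops.

We need lists of words from which each generator can be recovered in many disjoint ways. These
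are non-commutative counterparts of smooth locally decodable codes \cite{kt} and of batch codes
\cite{ikos}. The smallest example, $(g_1,g_2,g_1g_2)$, is the basic batch code of \cite{ikos}.
Codes over free groups were introduced by Chapman, Dinur and Lubotzky \cite{cdl}. Their results
concern rate and distance, and their Observation~3.1 also rests on \eqref{eq:decode}.

The recursion in Section~\ref{sec:hose} is a many-branch form of the generator of Impagliazzo,
Nisan and Wigderson \cite{inw}, analysed spectrally as in \cite{rv}. The lower bounds begin with
the usual count of hops against capacity \cite{keslassy}. Appendix~\ref{app:proofs} uses heavy
paths \cite{st} and random priorities \cite{sa}.

\subsection{Standard Tools}

We use four known facts.
\begin{enumerate}[label=(F\arabic*)]
\item (K\H{o}nig) A nonnegative integer matrix with all row and column sums $k$ is a sum of $k$
permutation matrices.
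\item For all $S\ge2$ and $g$ there is a finite simple graph of girth greater than $g$ that is a
disjoint union of $S$ perfect matchings. It is the Cayley graph of a suitable finite quotient of
the free product of $S$ groups of order two, which is residually finite \cite{gruenberg}.
\item For all $M\ge1$ and $\lambda\in(0,\frac12]$ there is a regular undirected multigraph on $M$
vertices, with loops allowed and degree $\lambda^{-O(1)}$, whose transition matrix is within
$\lambda$ of the averaging matrix in operator norm. One takes a power of a constant-degree
expander \cite[Ch.~21]{ab}.
\item (Local lemma \cite{as}) Consider finitely many events, each of probability at most $p$ and
each mutually independent of all but $k$ others. If $\mathrm e\,p(k+1)\le1$, then with positive
probability none occurs.
\end{enumerate}
We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Throughout, $S,\Delta\ge2$.

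\section{Model: Wirings, Schedules, and Word Designs}
\label{sec:model}

\subsection{Wirings and Emulation}

Let $V$ be a set of $N$ pods, each of total bandwidth $1$. A \emph{rate matrix} is a symmetric
nonnegative $V\times V$ matrix with zero diagonal.

\begin{definition}[Wiring, ports, emulation]
A \emph{wiring} is a rate matrix $H$ with row sums at most $1$. It has \emph{$r$ ports} if its
entries are multiples of $1/r$, that is, if it consists of circuits of bandwidth $1/r$ with at
most $r$ at each pod. Its \emph{degree} is the largest number of nonzero entries in a row.

A rate matrix $R$ is \emph{routable} on $H$ if there is an undirected multicommodity flow that
carries $R_{xy}$ between each pair $\{x,y\}$ and respects the capacities $H$. We say that $H$
\emph{emulates} a wiring $W$ with \emph{slowdown} $\rho$ if $W/\rho$ is routable on $H$.
\end{definition}

A matching is identified with the wiring that puts bandwidth $1$ on each of its edges. Our
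constructions use whole circuits of equal bandwidth. Our lower bounds allow arbitrary real
capacities and constrain the degree instead.

\begin{assumption}[Fluid model]
\label{as:fluid}
(i) Flows can be split, and pods forward them without storage. (ii) Latency is neglected.
(iii) The total bandwidth of a pod does not depend on its number of ports.
\end{assumption}

\subsection{Workload and Schedules}

As in \cite{source}, a workload is a DAG of compute nodes with durations and communication nodes
with volume matrices. A \emph{schedule} gives each node a time interval, in accordance with the
precedences. A compute node's interval must be at least as long as its duration. A communication
node receives a time-dependent rate matrix whose integral over its interval is its volume matrix.
At every instant the \emph{sum} of the active rate matrices must be routable on the wiring then
in force, so concurrent phases contend. Changes of wiring are free and instantaneous.

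\begin{lemma}[Time dilation]
\label{lem:dilation}
If $H$ emulates with slowdown $\rho\ge1$ every wiring used by a schedule of length $J$, then the
workload has a schedule of length $\rho J$ that uses only $H$.
\end{lemma}

\begin{proof}
If $R$ is routable on $W$, replace each hop by the emulating flow. This shows that $R/\rho$ is
routable on $H$. Now stretch time by $\rho$ and divide all rates by $\rho$.
\end{proof}

\subsection{Word Designs}

\begin{definition}[Word design]
A \emph{word design} of size $m$ and slowdown $\rho$ consists of words $w_1,\dots,w_m\in F_S$
and, for each $s$, finitely many identities $g_s=w_{i_1}^{\pm1}\cdots w_{i_k}^{\pm1}$ with
nonnegative weights. For each $s$ the weights sum to at least $m/\rho$, and the \emph{load} of
each index $i$, meaning the total weight of its occurrences, is at most $1$.
\end{definition}

Equal words can share their load, so it suffices to bound the load on a group of equal words by
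the size of the group.

\begin{lemma}[From words to circuits]
\label{lem:words}
Given a word design of size $m$ and slowdown $\rho$, any $r_0$-port wirings $W_1,\dots,W_S$ are
emulated with slowdown $\rho$ by one wiring with $r=2mr_0$ ports. An identity with $k$ factors
gives routes of at most $k$ hops.
\end{lemma}

\begin{proof}
Fill the diagonal of $r_0W_s$ so that all row sums equal $r_0$. By (F1) the result is a sum of
permutations $\pi_{s,1},\dots,\pi_{s,r_0}$. For each $a\in[r_0]$ let $F_S$ act through
$g_s\mapsto\pi_{s,a}$, and install a circuit $\{x,xw_i\}$ for all $x$ and $i$, omitting loops.
Each pod receives at most $r$ circuits.

For each $a$ and $x$, an identity for $g_s$ of weight $\omega$ gives a walk from $x$ to $xg_s$.
Send $\omega/r$ along it. As $x$ ranges over $V$, a factor $w_i^{\pm1}$ traverses each circuit of
type $(a,i)$ once, so capacities are respected. A pair $\{x,y\}$ occurs $2r_0(W_s)_{xy}$ times
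among the arcs of the permutations $\pi_{s,a}$. It therefore receives at least
$2r_0(W_s)_{xy}\,m/(\rho r)=(W_s)_{xy}/\rho$.
\end{proof}

\section{Finitely Many Configurations: The Exact Slowdown}
\label{sec:exact}

The obstruction is that a locally sparse workload leaves little room for routes of one or two
hops.

\begin{lemma}[Scarcity of short routes]
\label{lem:short}
Let $G$ be the union of edge-disjoint matchings $M_1,\dots,M_S$, and suppose that every nonempty
set $U$ of at most $r+1$ pods spans at most $\gamma(|U|-1)$ edges of $G$. If a wiring $H$ of
degree at most $r$ emulates each $M_s$ with slowdown $\rho_s$, then
\[
  \sum_{s=1}^S\frac{3|M_s|}{\rho_s}\le N\Bigl(\frac S2+\gamma\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume that flows use simple paths. For $e\in M_s$ let $\phi_k(e)$ be the flow of $e$ on
paths of $k$ hops. This commodity consumes capacity at least
$3/\rho_s-2\phi_1(e)-\phi_2(e)$, and $H$ has total capacity at most $N/2$. Summing over $e$ and
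$s$,
\begin{equation}
  \sum_s\frac{3|M_s|}{\rho_s}\le\frac{SN}2+\sum_{e\in G}\bigl(2\phi_1(e)+\phi_2(e)\bigr).
  \label{eq:hops}
\end{equation}
With the convention $H_{zz}=\infty$, every edge $e=\{x,y\}$ satisfies
$2\phi_1(e)+\phi_2(e)\le\sum_{z\in V}\min\{H_{zx},H_{zy}\}$. Fix $z$ and put
$U_\theta=\{x:H_{zx}>\theta\}$. For $\theta\ge0$ this set contains $z$ and has at most $r+1$
elements, so
\[
  \sum_{\{x,y\}\in G}\min\{H_{zx},H_{zy}\}
  =\int_0^\infty\!\#\{e\in G:e\subseteq U_\theta\}\,d\theta
  \le\gamma\int_0^\infty\!(|U_\theta|-1)\,d\theta
  =\gamma\sum_{x\ne z}H_{zx}\le\gamma .
\]
Hence the last sum in \eqref{eq:hops} is at most $\gamma N$.
\end{proof}

\begin{theorem}[Exact slowdown]
\label{thm:exact}
Let $\rho_S^\star=3S/(S+2)$.
\begin{enumerate}[label=(\roman*)]
\item Any $r_0$-port wirings $W_1,\dots,W_S$, on any number of pods, are emulated with slowdown
$\rho_S^\star$ and at most three hops by one wiring with $r_0S(S+1)!$ ports.
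\item For every $r$ there are $S$ perfect matchings of some finite set of pods with the following
property. If a wiring of degree at most $r$ emulates them with slowdowns $\rho_1,\dots,\rho_S$,
then $\frac1S\sum_s\rho_s\ge\rho_S^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For every ordering of the $S$ generators and every nonempty interval of that ordering, list
the product of the interval. The list has $m=S!\binom{S+1}2$ entries. A word of $k$ distinct
generators occurs $(S-k+1)!$ times, as one sees by treating it as a single object.

Fix $s$. Write each entry that contains $g_s$ as $w=ug_sv$, and give the identity
\eqref{eq:decode} weight $1$, omitting empty factors. Since $u$ and $v$ do not contain $g_s$,
each entry containing $g_s$ has load $1$.

Now let $u$ be a word of $k\ge1$ distinct generators other than $g_s$, and put $l=S-k$. It is
used as a left factor once for each pair of an ordering and an interval beginning with $ug_s$.
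Treat $ug_s$ as one of $l$ objects. If it is in place $i$, the interval can end in $l-i+1$ ways.
The number of uses is therefore $(l-1)!\sum_{i=1}^l(l-i+1)=(l+1)!/2$. By symmetry $u$ is used
equally often as a right factor. Its load is $(l+1)!=(S-k+1)!$, which is its multiplicity.

The lengths of the intervals of $[S]$ sum to $\binom{S+2}3$. By symmetry among the generators,
$(S-1)!\binom{S+2}3$ entries contain $g_s$. The design thus has slowdown
\[
  \frac{S!\binom{S+1}2}{(S-1)!\binom{S+2}3}=\frac{3S}{S+2},
\]
and Lemma~\ref{lem:words} applies with $2m=S(S+1)!$.

(ii) Take the matchings of (F2) with girth greater than $r+1$. Sets of at most $r+1$ pods span
forests, so Lemma~\ref{lem:short} with $\gamma=1$ gives $\sum_s3/\rho_s\le S+2$. The claim
follows from the inequality between the arithmetic and harmonic means.
\end{proof}

For $S=2,3,4$ the slowdown is $3/2$, $9/5$ and $2$. It cannot be lowered appreciably until the
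degree becomes linear in $N$.

\begin{theorem}[Sublinear degree does not help]
\label{thm:plateau}
For all $S$ and $\eps>0$ there is $\delta>0$ such that the following holds for all sufficiently
large even $N$. There are $S$ perfect matchings of $N$ pods such that no wiring of degree at most
$\delta N$ emulates all of them with slowdown $\rho_S^\star-\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.

\begin{corollary}[Value of reconfiguration]
\label{cor:value}
Every schedule of length $J$ that uses at most $S$ wirings with $r_0$ ports can be replaced by a
static schedule of length $\rho_S^\star J$ on $r_0S(S+1)!$ ports. No smaller factor holds for any
port count that depends only on $S$ and $r_0$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:exact}(i) and Lemma~\ref{lem:dilation}. For the
second, take a chain of $S$ communication nodes whose volumes are the matchings of
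Theorem~\ref{thm:exact}(ii). With reconfiguration it takes time $S$. If a static schedule spends
time $\rho_s$ on node $s$, then averaging its flows over that interval emulates the $s$th
matching with slowdown $\rho_s$. Hence it takes time at least $\rho_S^\star S$.
\end{proof}

\begin{remark}[The role of forwarding]
With single-hop routing, the same chain forces $\sum_s1/\rho_s\le1$. Every static wiring then
loses a factor of at least $S$, however many ports it has. Forwarding reduces this to less
than~$3$.
\end{remark}

\section{Time-Varying Traffic on a Graph of Bounded Degree}
\label{sec:hose}

When volumes drift, or different pods change phase at different times, a reconfigurable fabric
may use unboundedly many configurations. We now assume only that the \emph{communication graph}
$G$, formed by the pairs that ever exchange traffic, is known. The \emph{reach} of a wiring $H$ is
the largest distance in $G$ between pods $x,y$ with $H_{xy}>0$.

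\begin{theorem}[One wiring for all traffic]
\label{thm:hose}
Let $G$ have maximum degree at most $\Delta$. There is a wiring that emulates every wiring
supported on $G$, with either of the following guarantees.
\begin{enumerate}[label=(\roman*)]
\item For $\eps\in(0,1]$: slowdown $3+\eps$, at most three hops, and $\Delta^{O(\Delta/\eps^2)}$
ports.
\item For an integer $1\le t\le\log_2\Delta$: slowdown $8t+4$, at most $2t+1$ hops, reach at most
$\Delta^2$, and $\Delta^{O(t\Delta^{1/t})}$ ports.
\end{enumerate}
The implied constants are absolute. The routing may depend on the wiring being emulated.
\end{theorem}

\subsection{The Wiring and the Offered Flow}

Fill the diagonal of the adjacency matrix of $G$ so that all row sums are $\Delta$, and split the
result by (F1) into permutations $\pi_1,\dots,\pi_\Delta$. Fix integers $t\ge1$ and $b\ge2$ and a
number $\lambda\ge0$. Put $n=b^t$ and $\mu=n/\Delta$.

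Let $\Omega_0=[\Delta]$. Given $\Omega_k$, choose a regular undirected multigraph on it whose
transition matrix $Q_k$ is within $\lambda$ of the averaging matrix $\Pi$. Let $\Omega_{k+1}$ be
the set of walks in this graph with $b$ vertices. A \emph{seed} in $\Omega_{k+1}$ thus has $b$
children in $\Omega_k$. A seed in $\Omega_t$ expands into a $b$-ary tree whose leaves spell a
word $j_1\cdots j_n$ over $[\Delta]$.

A \emph{trajectory} is a pair $\tau=(x_0,\omega)\in V\times\Omega_t$. It visits the pods
$x_p=\pi_{j_p}(x_{p-1})$. An interval $\{u,\dots,v\}\subseteq[n]$ has \emph{first pod} $x_{u-1}$
and \emph{last pod} $x_v$. We identify each node of the tree with its interval of leaves.

For $p\in[n]$ and $0\le k<t$, consider the ancestor of the leaf $p$ at level $k$, where leaves
have level $0$. Its earlier siblings together form a \emph{left block} of $p$, and its later
siblings form a \emph{right block}. Empty blocks are ignored. The blocks of $p$ partition
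$[n]\setminus\{p\}$ into at most $2t$ intervals.

For every pair $(\tau,p)$ install one \emph{long circuit} $\{x_0,x_n\}$ and, for each block of
$p$, one circuit between its first and last pods. Loops are kept for counting and then dropped.
For a fixed seed each map $x_0\mapsto x_i$ is a bijection, so the wiring has
\[
  r=2(2t+1)\,n\,|\Omega_t|
\]
ports. Its reach is at most $n$. The circuits of $(\tau,p)$ form a route from $x_{p-1}$ to $x_p$:
backwards over the left blocks to $x_0$, over the long circuit to $x_n$, and backwards over the
right blocks to $x_p$.

Let $W$ be a wiring supported on $G$. The commodities are the pairs $(x,j)$, with demands
$d(x,j)=W_{x,\pi_j(x)}$. They satisfy
\begin{equation}
  \sum_jd(x,j)\le1,\qquad\sum_jd(\pi_j^{-1}(x),j)\le1\qquad(x\in V).
  \label{eq:admissible}
\end{equation}
Put $Y_p=d(x_{p-1},j_p)$ and $X=\sum_pY_p$. For a parameter $\theta\in(0,1]$, \emph{offer} the
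flow $\theta\Delta Y_p/r$ on the route of $(\tau,p)$.

From now on $\tau$ is uniformly random. For each node at level $k$, the pair consisting of its
first pod and its seed is uniform on $V\times\Omega_k$, and the same holds with its last pod. In
particular $(x_{p-1},j_p)$ is uniform. Hence commodity $(x,j)$ is offered
$\theta\,d(x,j)/(4t+2)$ in total. Moreover $\alpha=\E Y_p$ does not depend on $p$, and
$\E Y_p^2\le\alpha$.

\subsection{Loads and Admission}

For a left block $I$, let $\calF_I$ be generated by its first pod and the seeds of the siblings
that form it. For a right block use its last pod instead. In both cases $\calF_I$ determines the
two ends of $I$ and all $Y_{p'}$ with $p'\in I$. Write
\[
  \psi_{p,I}=\E[Y_p\mid\calF_I],\qquad\ex(\psi)=\bigl\|(\psi-1/\Delta)_+\bigr\|_2 .
\]

\begin{lemma}[Blocks are nearly balanced]
\label{lem:balance}
If $d\ge0$ satisfies \eqref{eq:admissible}, then $\ex(\psi_{p,I})\le t\lambda\sqrt\alpha$ for
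every $p$ and every block $I$ of $p$.
\end{lemma}

\begin{proof}
The functional $\ex$ is $1$-Lipschitz in $L^2$, and by Jensen's inequality conditional
expectation does not increase it. Let $y_k$ be the first pod of the level-$k$ ancestor of $p$,
and put $e_k=\ex(\E[Y_p\mid y_k])$. The first inequality of \eqref{eq:admissible} gives $e_0=0$.

Suppose the level-$k$ ancestor is the $i$th of the siblings with seeds
$\omega_1,\dots,\omega_b$. Then $Y_p=f(y_k,\omega_i)$ for a function $f$ on $V\times\Omega_k$
with $\|f\|_2\le\sqrt\alpha$. Letting $Q_k$ and $\Pi$ act on the second argument, we have
$e_k=\ex(\Pi f)$.

If $i=1$, then $y_{k+1}=y_k$ and $e_{k+1}=e_k$. Otherwise let $I$ be the left block at this
level. The seeds $\omega_1,\dots,\omega_b$ form a stationary random walk independent of
$y_{k+1}$, so $\psi_{p,I}=(Q_kf)(y_k,\omega_{i-1})$. The pair $(y_k,\omega_{i-1})$ is uniform,
and $y_{k+1}$ is $\calF_I$-measurable. Therefore
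\[
  e_{k+1}\le\ex(\psi_{p,I})=\ex(Q_kf)\le\ex(\Pi f)+\lambda\|f\|_2\le e_k+\lambda\sqrt\alpha .
\]
Induction on $k$ proves the claim for left blocks. For right blocks, read the trajectory
backwards. The random walks are reversible, and the second inequality of \eqref{eq:admissible}
starts the induction.
\end{proof}

This bound controls overload only on average. The next lemma turns it into a guarantee for every
commodity.

\begin{lemma}[Admission]
\label{lem:admission}
Finitely many commodities offer flows of values $o_i$ along fixed routes through resources $B$
with capacities $c(B)$. Let $l_i(B)$ be the load that commodity $i$ puts on $B$, and let
$\delta\in[0,1)$. Suppose that every set $A$ of commodities satisfies
\[
  \sum_B\Bigl(\sum_{i\in A}l_i(B)-c(B)\Bigr)_+\le\delta\sum_{i\in A}o_i .
\]
Then a feasible flow on the same routes delivers $(1-\delta)o_i$ to every commodity $i$.
\end{lemma}

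\begin{proof}
The achievable delivery vectors $(f_i)$ form a closed convex set that is downward closed in the
nonnegative orthant. By separation it suffices, given weights $a_i\ge0$, to achieve
$\sum a_if_i\ge(1-\delta)\sum a_io_i$. Number the commodities so that $a_1\ge a_2\ge\cdots$, and
put
\[
  v_k(B)=\Bigl(\sum_{i\le k}l_i(B)-c(B)\Bigr)_+,\qquad
  \eta_k(B)=\frac{v_k(B)-v_{k-1}(B)}{l_k(B)}\in[0,1],
\]
with $0/0=0$. Multiply the flow on each route of commodity $k$ by $1-\max\eta_k(B)$, the maximum
being over the resources of that route.

The new load on $B$ is at most $\sum_k(1-\eta_k(B))l_k(B)\le c(B)$. Commodity $k$ loses at most
$\sum_B(v_k(B)-v_{k-1}(B))$. The first $k$ commodities together therefore lose at most
$\sum_Bv_k(B)\le\delta\sum_{i\le k}o_i$. Summation by parts gives the weighted inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hose}]
Group parallel circuits into resources as follows. The $n$ long circuits of a trajectory form one
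resource. For fixed $p$ and $I$, the circuits of $I$ belonging to the trajectories in one atom of
$\calF_I$ form one resource. The total overload divided by the total offered flow is then
\begin{equation}
  \frac1{n\alpha}\Bigl[\E\Bigl(X-\frac\mu\theta\Bigr)_+
  +\sum_{p}\sum_{I}\E\Bigl(\psi_{p,I}-\frac1{\theta\Delta}\Bigr)_+\Bigr].
  \label{eq:overload}
\end{equation}
Suppose that this is at most $\delta$ for every nonzero $d\ge0$ satisfying
\eqref{eq:admissible}. Restricting $d$ to a set of commodities preserves \eqref{eq:admissible},
so Lemma~\ref{lem:admission} applies. Each edge of $G$ corresponds to two commodities, so the
resulting slowdown is $(2t+1)/(\theta(1-\delta))$.

(i) Take $t=\theta=1$, $\mu=\lceil64/\eps^2\rceil$, $b=\mu\Delta$ and $Q_0=\Pi$, so that
$\lambda=0$ and the letters are independent. The block terms of \eqref{eq:overload} vanish by
Lemma~\ref{lem:balance}.

Condition on $(x_{p-1},j_p)$. Reveal $j_{p+1},\dots,j_n$ and then $j_{p-1},\dots,j_1$. By
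\eqref{eq:admissible}, each newly revealed $Y_{p'}\in[0,1]$ has conditional mean at most
$1/\Delta$, and hence conditional variance at most $1/\Delta$. Thus $X\le1+\mu+Z$, where $Z$ is a
sum of martingale differences with conditional second moment at most $\mu$. Since
$(1-\mu/X)_+\le(1+|Z|)/\mu$,
\[
  \E(X-\mu)_+=\sum_p\E\bigl[Y_p(1-\mu/X)_+\bigr]
  \le n\alpha\,\frac{1+\sqrt\mu}{\mu}\le n\alpha\,\frac\eps4 .
\]
The slowdown is $3/(1-\eps/4)\le3+\eps$, and $r=6n\Delta^n$ with $n=\mu\Delta$.

(ii) Take $\theta=\frac12$, $b=\lceil\Delta^{1/t}\rceil$ and $\lambda=1/(2t^2\Delta)$, and use
the graphs of (F3). Then $\Delta\le n\le2^t\Delta\le\Delta^2$ and
$r=\Delta^{O(t\Delta^{1/t})}$. We use the inequality $(u-c)_+\le u_+^2/(4c)$ for $c>0$. By
Lemma~\ref{lem:balance},
\[
  \E(\psi_{p,I}-2/\Delta)_+\le\tfrac14\Delta\,\ex(\psi_{p,I})^2
  \le\tfrac14\Delta t^2\lambda^2\alpha .
\]
There are at most $2tn$ block terms, so they contribute at most
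$\Delta t^3\lambda^2/2\le\frac18$ to \eqref{eq:overload}.

Any $p'\ne p$ lies in a block $I$ of $p$. The Cauchy--Schwarz inequality gives
$\E Y_{p'}Y_p=\E Y_{p'}\psi_{p,I}\le\alpha/\Delta+t\lambda\alpha$. As $\mu\ge1$,
\[
  \E(X-2\mu)_+\le\frac{\E X^2}{8\mu}\le n\alpha\,\frac{1+\mu+nt\lambda}{8\mu}
  \le\frac5{16}\,n\alpha .
\]
Hence $\delta=\frac12$ is valid, and the slowdown is $4(2t+1)$.
\end{proof}

\begin{corollary}[Never reconfiguring]
\label{cor:never}
Let $H$ be the wiring of Theorem~\ref{thm:hose}(i). For every workload whose volumes are supported
on $G$, and every schedule of length $J$ using arbitrary wirings, there is a schedule of length
$(3+\eps)J$ that uses only $H$.
\end{corollary}

\begin{proof}
At each instant the total rate matrix has row sums at most $1$ and is supported on $G$. We may
take it as the wiring in force and apply Lemma~\ref{lem:dilation}.
\end{proof}

The comparator includes a non-blocking Fat-Tree of the same pod bandwidth, since the proof uses
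only the bound on row sums.

\section{How Many Ports: Polynomial Designs and a Lower Bound}
\label{sec:ports}

\subsection{Polynomially Many Ports}

For a fixed set of configurations, polynomially many ports already replace the loss $S$ by an
arbitrarily small power of $S$.

\begin{proposition}[Affine designs]
\label{prop:poly}
For every integer $t\ge1$, any $S$ wirings with $r_0$ ports are emulated with slowdown
$2+2t(2S)^{1/t}$ by one wiring with $r_0S^{O(t)}$ ports.
\end{proposition}

\begin{proof}
Choose a prime $q\in[S,2S]$. We build a design for generators indexed by $\F_q$ and then set the
surplus generators to the identity. Let $b=\lceil q^{1/t}\rceil\le q$, $n=b^t$ and
$\mu=n/q\ge1$. Order the positions $p\in\{0,\dots,b-1\}^t\subseteq\F_q^t$ lexicographically. For
an affine function $z:\F_q^t\to\F_q$ put $w(z)=\prod_pg_{z(p)}$.

The positions other than $p$ split into $t(b-1)$ intervals
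\[
  I=\{p':p'_1=p_1,\dots,p'_{k-1}=p_{k-1},\ p'_k=c\},\qquad c\ne p_k .
\]
For each $(z,p)$, list $w(z)$ and its factors on these intervals. With $L=1+t(b-1)$ the size is
$m=Lnq^{t+1}$. By \eqref{eq:decode}, the words listed for $(z,p)$ give an identity for
$g_{z(p)}$.

Fix $s$ and let $X(z)=\#\{p:z(p)=s\}$. Give the identity of each pair $(z,p)$ with $z(p)=s$ the
weight $q\min\{1,\mu/X(z)\}$. The $n$ copies of $w(z)$ have load at most $q\mu=n$. The affine
function $p'\mapsto p'_k-c$ vanishes on $I$ but not at $p$. So among the $z$ with a given
restriction to $I$, exactly a fraction $1/q$ have $z(p)=s$. The load on the corresponding copies
of the factor is thus at most their number.

For random $z$ the values $z(p)$ are uniform and pairwise independent, so $X$ has mean $\mu$ and
variance at most $\mu$. Hence $\E\min\{X,\mu\}=\mu-\frac12\E|X-\mu|\ge\mu/2$. The total weight is
at least $q^{t+2}\mu/2=m/(2L)$, and Lemma~\ref{lem:words} applies.
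\end{proof}

\subsection{A Lower Bound for Wirings of Bounded Reach}

When circuits are short compared with the girth of $G$, each short route is a product of words
that cancels down to one letter. The next lemma, proved in Appendix~\ref{app:proofs}, says that
one of the factors then nearly determines that letter.

\begin{lemma}[Short lists]
\label{lem:lists}
Let $K\ge2$ and $L\ge1$ be integers and $h=\lceil8\log_2K\rceil$. Let $(c_f)$ be a finite family
of words in the free group on a finite set $\Sigma$. Ignoring signs, suppose that each word has
at most $K$ letters, all distinct, and that each letter occurs in at most $K$ words. Then there
are sets $\Lambda_f\subseteq\Sigma$ with $|\Lambda_f|\le4h^{12L}$ such that, for $m\le L$ and
$a\in\Sigma$,
\[
  c_{f_1}^{\pm1}\cdots c_{f_m}^{\pm1}=a\quad\Longrightarrow\quad
  a\in\Lambda_{f_1}\cup\dots\cup\Lambda_{f_m}.
\]
\end{lemma}

\begin{theorem}[Ports against slowdown]
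\label{thm:lower}
Let $r\ge2$ and $\ell\ge1$ be integers and $\rho\ge1$. Let $G$ be a disjoint union of $\Delta$
perfect matchings with girth greater than $2\rho\ell+1$. If a wiring $H$ of degree at most $r$
and reach at most $\ell$ emulates each of these matchings with slowdown $\rho$, then
\[
  \Delta\le2+8\rho\,\lceil8\log_2(r\ell)\rceil^{24\rho}.
\]
\end{theorem}

\begin{proof}
Orient the edges of $G$ and regard them as free generators. For each pair $f$ with $H_f>0$, fix a
shortest path in $G$ between its ends. It spells a word of at most $\ell$ distinct letters. Put
$K=r\ell$, and call an edge \emph{crowded} if it lies on more than $K$ of these paths. The paths
have total length at most $NK/2$, so at most $N/2$ edges are crowded. Let $c_f$ be the word of
$f$ with its crowded letters erased. Apply Lemma~\ref{lem:lists} with $L=\lfloor2\rho\rfloor$.

Each matching sends total flow $N/(2\rho)$ through total capacity at most $N/2$. Its mean hop
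count is thus at most $\rho$, and at least half of its flow uses at most $L$ hops. Summed over
the matchings, the uncrowded edges therefore send at least $(\Delta-2)N/(4\rho)$ on routes of at
most $L$ hops.

Take such a route for an uncrowded edge $e$, directed as $e$ is. The paths of its circuits,
followed by $e$ backwards, form a closed walk of length at most $L\ell+1$. This is less than the
girth, so the walk stays in a tree, and the product of the words along the route equals $e$.
Erasing letters is a homomorphism, so the same holds for the words $c_f$. The route therefore
uses a pair $f$ with $e\in\Lambda_f$. Since commodity $e$ sends at most $H_f$ over $f$,
\[
  \frac{(\Delta-2)N}{4\rho}\le\sum_fH_f\,|\Lambda_f|\le\frac N2\cdot4h^{24\rho}.\qedhere
\]
\end{proof}

\begin{corollary}[Tight trade-off at bounded reach]
\label{cor:tradeoff}
For a graph $G$, consider the least slowdown with which a wiring with at most $r$ ports and reach
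at most $r$ emulates all wirings supported on $G$. Let $\rho(\Delta,r)$ be its supremum over
graphs of maximum degree at most $\Delta$. For all sufficiently large $\Delta$ and all
$r\ge\exp(\log^3\Delta)$,
\[
  \rho(\Delta,r)=\Theta\Bigl(1+\frac{\log\Delta}{\log\log r}\Bigr).
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:hose}(ii) with $t=\lceil4\log\Delta/\log\log r\rceil$, which is at most
$\log_2\Delta$ for large $\Delta$. Then $\Delta^{1/t}\le(\log r)^{1/4}$ and
$t\log\Delta=O((\log r)^{2/3})$. The port count is $\exp(O((\log r)^{11/12}))\le r$, and the
reach is at most $\Delta^2\le r$.

Conversely, take $G$ from (F2) with $\Delta$ matchings and girth greater than $2\Delta r+1$. Its
optimal slowdown $\rho$ is at least $1$. If $\rho\le\Delta$, then Theorem~\ref{thm:lower} with
$\ell=r$ gives $\log\Delta=O(\rho\log\log r)$. If $\rho>\Delta$ there is nothing to prove.
\end{proof}

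\begin{remark}[Codes over free groups]
By Lemma~\ref{lem:words}, Theorem~\ref{thm:lower} also constrains word designs. For fixed $\rho$
and large $S$, a design of slowdown $\rho$ with $m$ words, each of length at most $m$, has
$m\ge\exp(S^{\Omega(1/\rho)})$.
\end{remark}

\section{Discussion}

\paragraph{What composition contributes.}
A direct circuit serves one phase. A circuit of the full mesh serves every phase, because its
endpoints say nothing about the phase, but a mesh needs $N-1$ ports. A circuit along a product of
many phases conceals the phase almost as well, and the number of such products does not depend on
$N$. The price is a third hop, which Lemma~\ref{lem:short} shows to be unavoidable on locally
tree-like workloads.

\paragraph{Limitations.}
\begin{itemize}
\item \emph{Ports.} The port counts are large. Theorem~\ref{thm:exact} multiplies the number of
ports by $12$, $72$ and $480$ for $S=2,3,4$. For $S=2$ the design $(g_1,g_2,g_1g_2)$ lowers this
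to $6$. The static fabric has the same bandwidth as its comparator but more ports, and at equal
port counts our upper bounds say nothing.
\item \emph{Reach.} The lower bounds of Section~\ref{sec:exact} allow circuits between arbitrary
pods. Theorem~\ref{thm:lower} does not, and we do not know whether circuits of unrestricted reach
can beat Corollary~\ref{cor:tradeoff}. The optimal slowdown with polynomially many ports is also
open.
\item \emph{Model.} All results rely on Assumption~\ref{as:fluid}. Theorem~\ref{thm:hose} needs
traffic-dependent routing and a fixed communication graph, so it does not cover a re-placement of
the job. The lower bounds assume that there is no parallel electrical fabric.
\item \emph{Worst case.} The lower bounds use large, locally tree-like instances, and structured
workloads may do better. The guarantees are multiplicative, so they complement the additive
regret bounds of \cite{source} without implying them. We report no experiments.
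\end{itemize}

\section{Conclusion}

When pods can forward traffic and subdivide their bandwidth, free reconfiguration among $S$
wirings is worth exactly a factor $3S/(S+2)$ in the worst case, and a port count independent of
the cluster size attains this factor. On a communication graph of bounded degree, arbitrary
reconfiguration is worth at most $3+\eps$ in the same sense. The choice between rewiring and
wiring once is thus a trade between switching speed and port count, and we have determined its
rate for circuits of bounded reach and large port budgets. The main remaining problem is to
determine it for unrestricted circuits and polynomially many ports.

\appendix
\section{Deferred Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Fix an integer $k\ge2$ and choose $S$ independent uniform perfect matchings. Let $U$ be a set of
$u\le N/4$ pods. Reveal the partners of its pods one at a time. Each of the at most $Su$ steps
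finds an edge inside $U$ with conditional probability at most $u/(N-2u)\le2u/N$. Put
$m=\lceil(1+1/k)u\rceil$. The probability that some set of size $u$ spans at least $m$ edges is
at most
\[
  \binom Nu\binom{Su}m\Bigl(\frac{2u}N\Bigr)^m
  \le\Bigl[2\mathrm e^2S\Bigl(\frac{2\mathrm eSu}N\Bigr)^{1/k}\Bigr]^u\le3^{-u},
\]
provided $u\le2\delta N$ and $\delta=\delta(S,k)$ is small enough. So with probability at least
$\frac12$, every set of size $u\le2\delta N$ spans at most $(1+1/k)u$ edges.

For $N\ge4k$ the expected number of cycles of length at most $k$, including pairs of parallel
edges, is at most $\sum_{i\le k}(2S)^i$. By Markov's inequality some outcome has both the sparsity
property and $O_{S,k}(1)$ such cycles. Delete one edge from each of them.

A set of $u\le k$ pods now spans a forest. A set of $k<u\le2\delta N$ pods spans at most
$(1+1/k)^2(u-1)$ edges. A wiring that emulates the original matchings with slowdown $\rho$ also
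emulates the reduced ones. If it has degree at most $\delta N$, then Lemma~\ref{lem:short} gives
\[
  \rho\ge\frac{3S-o(1)}{S+2(1+1/k)^2}\qquad(N\to\infty).
\]
Choosing $k$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
We define a process with at most $h^2$ choices per move, and show that it locates the surviving
letter within $6L$ moves from an end of one of the factors.

\medskip\noindent\emph{(i) Priorities.}
Give the letters independent uniform priorities in $[0,1]$. Read a word from some letter in some
direction, and call a letter a \emph{record} if its priority exceeds all those read before it.
The $i$th letter is a record with probability $1/i$, independently for different $i$. The number
$R$ of records thus satisfies $\E2^R\le K+1$, and $\Pr(R>h)\le(K+1)K^{-8}$.

Each word has at most $2K$ readings and shares letters with at most $K^2$ words, itself included.
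Since $\mathrm e\cdot2K^3(K+1)K^{-8}<1$, fact (F4) gives distinct priorities for which every
reading has at most $h$ records. Fix them.

\medskip\noindent\emph{(ii) Lines and heavy extensions.}
Let $T$ be the Cayley tree of the free group, and write $[u,v]$ for its paths. Each edge of $T$
inherits the priority of its letter. A \emph{line} of type $f$ is a path $[g,gc_f]$ with $c_f$
nonempty. Lines of different types are counted separately. Every edge lies on at most $K$ lines,
and the edges of a line have distinct priorities.

For a nontrivial directed path $P$ contained in a line, let $\nu(P)$ be the number of lines
containing it. Consider the extensions of $P$ by one edge at its end that lie in some line. Call
one with the largest $\nu$ \emph{heavy} and the others \emph{light}. A light extension at least
halves $\nu$. Hence, as a path grows along a line from a fixed first edge, at most $\log_2K$ of
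its extensions are light.

Extend $P$ heavily for as long as possible, and let $\sigma(P)$ be a line containing the result.
Make all choices as functions of the word spelled by $P$, so that they commute with translations
of $T$.

\medskip\noindent\emph{(iii) States, moves and lists.}
A \emph{state} is a pair $(Z,b)$ of a line and a vertex on it. An edge $e$ of $Z$ is a
\emph{pivot} of the state if it has the highest priority on the part of $Z$ from $b$ up to and
including $e$. By (i) there are at most $2h$ pivots. A \emph{move} chooses a pivot $e$ and does
one of the following.
\begin{itemize}
\item \emph{Switch} to $(\sigma(P),b)$, where $P$ begins with $e$ and ends at $b$.
\item \emph{Slide} to $(Z,v)$, where $v$ is the end of a path $P\subseteq Z$ that begins with
$e$, in either direction, and whose extension along $Z$ is light.
\end{itemize}
Counting the option of staying put, there are at most $1+2h+4h\log_2K\le h^2$ outcomes.

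Start at either end of a line of type $f$. Let $\Lambda_f$ consist of the letters on the edges of
$Z$ at $b$, over all states $(Z,b)$ reachable in at most $6L$ moves. By translation invariance
this set does not depend on the starting line, and $|\Lambda_f|\le4h^{12L}$. For empty $c_f$ put
$\Lambda_f=\emptyset$.

Now fix a product as in the statement and discard its empty factors. Its partial products
$a_0=1,a_1,\dots,a_m=a$ determine lines $[a_{i-1},a_i]$ of types $f_i$. The \emph{cost} of a
state is the least number of moves needed to reach it from one of these lines, marked at one of
its ends. A path is \emph{$c$-anchored} at its endpoint $u$ if it is contained in $Z$ for some
state $(Z,u)$ of cost at most $c$. A nontrivial path is \emph{$c$-good} if it is $c$-anchored at
both ends. It suffices to show that the single edge $[a_0,a_m]$ is $6L$-good.

\medskip\noindent\emph{(iv) The basic step.}
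Let $y$ be an interior vertex of $[b,z]$. Suppose that $(Z,b)$ has cost at most $c$, that
$Z\supseteq[b,z]$, and that $[b,y]$ is $c$-anchored at $y$. We claim that there is a state
$(\sigma,y)$ of cost at most $c+1$ such that one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\sigma\supseteq[y,z]$.
\item For some $b'\in[y,z]\setminus\{z\}$ we have $\sigma\supseteq[y,b']$, and $(Z,b')$ has cost
at most $c+1$.
\end{enumerate}
Indeed, the edge $e$ of highest priority in $[b,y]$ is a pivot both of $(Z,b)$ and of the state
anchoring $[b,y]$ at $y$. Let $P$ begin with $e$ and end at $y$, and put $\sigma=\sigma(P)$. A
switch reaches $(\sigma,y)$. If all extensions of $P$ along $[y,z]$ are heavy, then (a) holds.
Otherwise let $b'$ be the vertex at which the first light extension occurs. A slide reaches
$(Z,b')$, and (b) holds.

Consequently, if $[b,z]$ is $c$-good and $[b,y]$ is $c$-anchored at $y$, then $[y,z]$ is a
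concatenation of at most two $(c+1)$-good paths. In case (a) it is itself good. In case (b) use
$[y,b']$, if nontrivial, and $[b',z]$. We call this \emph{cutting} at $y$.

\medskip\noindent\emph{(v) Merging.}
Let the paths $A=[o,x]$ and $B=[o,x']$ each be a concatenation of at most $n$ segments that are
$c$-good. We claim that $[x,x']$ is a concatenation of at most $2n+2$ segments that are
$(c+n+1)$-good.

Let $A\cap B=[o,v]$, so that $[x,x']=[x,v]\cup[v,x']$. If $v=o$ there is nothing to prove.
Otherwise let $[u,u']$ and $[w,w']$, both directed away from $o$, be the segments of $A$ and $B$
that contain the last edge of $[o,v]$. By symmetry assume that $u$ is no farther from $o$ than
$w$. Put $y_0=u$. Let $y_1,\dots,y_k$ be the endpoints of segments of $B$ that lie after $u$, up
to and including $w$, in order. Then $y_k=w$ and $k\le n-1$. Each $[y_{i-1},y_i]$ is $c$-anchored
at $y_i$.

We first show that $[w,v]$ is $(c+k+1)$-anchored at $v$. This is immediate if $v=u'$ or $v=w'$.
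Otherwise let $z$ be the vertex after $v$ on $[u,u']$. For $i=0,\dots,k$ we find a state
$(Z_i,b_i)$ of cost at most $c+i$ with
\[
  Z_i\supseteq[y_i,z],\qquad b_i\in[y_i,v].
\]
For $i=0$ take the state anchoring $[u,u']$ at $u$. If $b_{i-1}\in[y_i,v]$, keep the previous
state. If not, apply (iv) with $b=b_{i-1}$ and $y=y_i$. Take $(\sigma,y_i)$ in case (a) and
$(Z_{i-1},b')$ in case (b).

Let $(Z',w)$ be the state anchoring $[w,w']$ at $w$. The edge $e$ of highest priority in $[w,v]$
is a pivot of both $(Z_k,b_k)$ and $(Z',w)$. Consider the path that begins with $e$ and ends at
$v$. The line $Z_k$ extends it along $A$, and $Z'$ extends it along $B$. These extensions differ,
so one of them is light. A slide along the corresponding line reaches $v$, and that line contains
$[w,v]$. This gives the required anchor.

Now cut $[u,u']$ successively at $y_1,\dots,y_k,v$, each time discarding what precedes the cut
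point. If the cut point is an endpoint of a current segment, no new segment is needed. Otherwise
it is interior to a segment that starts no earlier than the previous cut point (or $u$). The part
of that segment before the cut point is then anchored at the cut point, so (iv) applies. Also cut
$[w,w']$ at $v$.

All resulting segments are $(c+k+2)$-good, and $k+2\le n+1$. The $k+2$ cuts add at most $k+2$
segments, while the $k$ segments of $B$ ending at $y_1,\dots,y_k$ are discarded. This proves the
claim.

\medskip\noindent\emph{(vi) Induction.}
We show that if $|i-j|\le2^k$, then $[a_i,a_j]$ is a concatenation of at most $3\cdot2^k-2$
segments that are $(3\cdot2^k)$-good. For $k=0$ the path is trivial or $0$-good. For the
inductive step, apply (v) with $o=a_{\lfloor(i+j)/2\rfloor}$.

Finally choose $k$ with $m\le2^k<2L$. The path $[a_0,a_m]$ is a single edge with letter $a$, so
it is itself $6L$-good. Hence $a\in\Lambda_{f_i}$ for some $i$.
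\end{proof}

\end{document}
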